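\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{A Short Convergence Proof for the Iterative Geometric Mean Decomposition Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This correspondence gives a short proof of the convergence theorem of Chen and Yang for the iterative geometric mean decomposition (IGMD). The theorem concerns continuous update rules that keep the product of two positive diagonal entries and do not increase their sum, with equality only when the entries are equal. It states that every diagonal entry then tends to the geometric mean of the positive singular values. The proof attaches an interval to each stage of the algorithm. The intervals of one iteration form a chain that covers the diagonal, and only finitely many intervals in the whole run exceed any given positive length. For the arithmetic-, geometric-, and harmonic-mean rules, the same chain gives an explicit geometric error bound.
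\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{multiple}-input-multiple-output (MIMO) channel that is known at both ends can be split into scalar subchannels. With the singular value decomposition (SVD), their gains are in general unequal. The geometric mean decomposition (GMD) \cite{JHL,ZKW} instead brings the channel matrix to a triangular form with constant diagonal, so that a nonlinear transceiver can use one constellation on all subchannels \cite{JLH}.

For a matrix of rank $K$, the direct construction of the GMD begins with a $K$th root, namely the geometric mean $\bar\sigma$ of the positive singular values. Chen and Yang \cite{CY} avoid this root by repeatedly updating two adjacent diagonal entries with a continuous mapping $\Omega$. Their main result \cite[Proposition~1]{CY} is a condition on $\Omega$ under which all diagonal entries tend to $\bar\sigma$. (A journal version appeared as \cite{CTY}. We have not consulted its full text, and our comments refer to \cite{CY}.)

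The argument in \cite{CY} shows that the trace decreases and is at least $K\bar\sigma$, but does not justify that this bound is the limit. It can be completed by the invariance argument of LaSalle \cite{LaSalle}. The result also follows from general theorems on iterated means, such as those of Krause \cite{Krause}, Lorenz and Lorenz \cite{LL}, and Matkowski and Pasteczka \cite{MP}. These routes treat a whole iteration as a nonlinear mapping in $K$ variables and study the cluster points of its orbits.

In this correspondence, we prove the result under the same hypotheses by looking at two numbers at a time. The only link needed between the stages is that consecutive ones act on intervals that meet. Several ingredients are borrowed. The use of the trace is due to \cite{CY}, and counting the steps that lower a positive quantity by a fixed amount is a standard Lyapunov argument. The factorization (\ref{eq:D}) is familiar from smoothing proofs of the arithmetic-geometric mean (AM-GM) inequality; see \cite{EWD}. Bounding a global error by local differences is common in the analysis of linear averaging, and our rate estimate follows the pattern of Nedi\'c \emph{et al.} \cite[Lemmas~4 and~5]{NOOT}.

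\textit{Notations:} Bold capitals are matrices and bold lowercase letters are vectors. We write $^{\mathrm H}$ for the conjugate transpose, $\mathrm{tr}$ for the trace, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms.

\section{The Iterative Geometric Mean Decomposition Algorithm}
We recall the algorithm of \cite{CY}, which is specified by a continuous mapping $\Omega:(0,\infty)^2\to(0,\infty)$.

\textbf{Initialization:} Let $\mathbf H\in\mathbb C^{N\times M}$ have rank $K\ge2$; for $K=1$ there is nothing to iterate or prove. Write $\mathbf H=\mathbf Q\mathbf R\mathbf S^{\mathrm H}$, for instance by the SVD, where $\mathbf Q$ and $\mathbf S$ have $K$ orthonormal columns and $\mathbf R$ is upper triangular with positive diagonal. The product of the diagonal entries is $\det\mathbf R=\bar\sigma^K$.

\textbf{Iteration:} One iteration consists of the stages $k=1,\ldots,K-1$, in this order. Stage $k$ takes the \emph{inputs} $(a,b)=(R_{k,k},R_{k+1,k+1})$ and replaces them by the \emph{outputs}
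\begin{align}
\left(w,\ \frac{ab}{w}\right),\qquad w=\Omega(a,b).
\label{eq:stage}
\end{align}
The other diagonal entries are unchanged, so the geometric mean of the diagonal is always $\bar\sigma$. We denote the matrix after $\ell$ iterations by $\mathbf R^{[\ell]}$ and its diagonal by $\mathbf r^{[\ell]}$.

The update is carried out by unitary operations on rows $k,k+1$ and columns $k,k+1$ of $\mathbf R$, which are compensated in $\mathbf Q$ and $\mathbf S$. Such operations exist whenever $w$ lies between $a$ and $b$, as it will below. Indeed, the $2\times2$ diagonal block $\mathbf B$ has eigenvalues $a$ and $b$, so $\|\mathbf B\mathbf v\|=w$ for some unit vector $\mathbf v$ by the intermediate value theorem. If $\mathbf V$ is unitary with first column $\mathbf v$, then the QR factorization of $\mathbf B\mathbf V$ with positive diagonal yields (\ref{eq:stage}). Explicit rotations are given in \cite{CY}. Only the rule (\ref{eq:stage}) matters for convergence of the diagonal.

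\section{Convergence Condition on the Mapping $\Omega$}
A stage with inputs $a,b$ and $w=\Omega(a,b)$ lowers the trace by
\begin{align}
D(a,b)=a+b-w-\frac{ab}{w}=\frac{(a-w)(w-b)}{w}.
\label{eq:D}
\end{align}
We call the closed interval with endpoints $a$ and $b$ the \emph{interval of the stage}. The smallest and largest entries of $\mathbf r^{[0]}$ are denoted by $\alpha$ and $\beta$. The following is \cite[Proposition~1]{CY}, with the standing continuity assumption of that paper written out.

\begin{proposition}\label{prop:main}
Let $\Omega:(0,\infty)^2\to(0,\infty)$ be continuous and satisfy
\begin{align}
\Omega(a,b)+\frac{ab}{\Omega(a,b)}\le a+b
\label{eq:cond}
\end{align}
for all $a,b>0$, with equality if and only if $a=b$. Then $\lim_{\ell\to\infty}\mathbf r^{[\ell]}=\bar\sigma\mathbf 1$.
\end{proposition}

\begin{IEEEproof}
Since $D\ge0$, (\ref{eq:D}) shows that $w$, and hence $ab/w$, lies in the interval of the stage. In particular, all diagonal entries stay in $[\alpha,\beta]$.

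Within iteration $\ell$, the second output of one stage is an input of the next, so consecutive intervals meet. The union of the $K-1$ intervals is therefore an interval. It contains the entries of $\mathbf r^{[\ell]}$, which are all outputs, and so it contains their geometric mean $\bar\sigma$. Thus
\begin{align}
\big\|\mathbf r^{[\ell]}-\bar\sigma\mathbf 1\big\|_\infty\le\text{sum of the lengths of the intervals of iteration }\ell .
\label{eq:chain}
\end{align}

Fix $\varepsilon>0$. On the compact set $\{(a,b)\in[\alpha,\beta]^2:|a-b|\ge\varepsilon\}$, the function $D$ is continuous and positive, hence at least some $\delta>0$. The trace is positive and never increases, so it can drop by $\delta$ or more only finitely often. Thus only finitely many stages have an interval of length at least $\varepsilon$, and the right side of (\ref{eq:chain}) is less than $(K-1)\varepsilon$ for all large $\ell$.
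\end{IEEEproof}

The three constructions in \cite{CY} use $\Omega_{\mathrm{AM}}=(a+b)/2$, $\Omega_{\mathrm{GM}}=\sqrt{ab}$, and $\Omega_{\mathrm{HM}}=2ab/(a+b)$. Proposition~\ref{prop:main} applies to each of them, because
\begin{align}
D_{\mathrm{AM}}=D_{\mathrm{HM}}=\frac{(a-b)^2}{2(a+b)},\qquad
D_{\mathrm{GM}}=\frac{(a-b)^2}{(\sqrt a+\sqrt b)^2}.
\label{eq:three}
\end{align}

\section{Comparison and Rate Results}
Nothing in this section is needed for Proposition~\ref{prop:main}. We first compare its proof with the earlier routes, and then derive an error bound from (\ref{eq:chain}).

The proof printed in \cite{CY} never uses the continuity of $\Omega$, and the following example shows that a step is therefore missing. Let $\Omega(z,1/z)=1+z/2$ for $z>2$, and let $\Omega(a,b)=\sqrt{ab}$ at all other points. By (\ref{eq:D}), condition (\ref{eq:cond}) holds with equality exactly when $a=b$. Yet for $K=2$ and $\mathbf r^{[0]}=(3,1/3)$, the first entry of $\mathbf r^{[\ell]}$ is $2+2^{-\ell}$, whereas $\bar\sigma=1$.

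The shortest completion known to us uses the mapping $T$ that takes $\mathbf r^{[\ell]}$ to $\mathbf r^{[\ell+1]}$, and has five steps:
\begin{enumerate}
\item The orbit lies in a compact subset of $(0,\infty)^K$.
\item The composite mapping $T$ is continuous.
\item Following the equality case of (\ref{eq:cond}) through the stages shows that $T$ preserves the sum of the entries only at constant vectors.
\item A limit along a subsequence shows that $T$ preserves the sum at each cluster point of the orbit.
\item The only cluster point is thus $\bar\sigma\mathbf 1$, and so the orbit converges to it.
\end{enumerate}
To apply \cite[Theorem~2]{MP} instead, one checks that $T$ is a continuous mapping whose coordinates are means, and that its iterates shrink the range of every nonconstant vector. The cluster-point argument is then carried out inside that theorem.

The completed argument is not long either, and our proof shares with it the trace and one appeal to compactness. The simplification is that compactness is applied to the two-variable function $D$, whose continuity and positivity are given by the hypothesis, and that (\ref{eq:chain}) bounds the error directly. The mapping $T$, its equality case, and the subsequences all drop out, as does the AM-GM inequality used in \cite{CY}. A direct bound also gives a rate once $D$ is known.

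\begin{proposition}\label{prop:rate}
Let $\Omega$ be $\Omega_{\mathrm{AM}}$, $\Omega_{\mathrm{GM}}$, or $\Omega_{\mathrm{HM}}$, and put $C=4K^2\beta/\alpha$ and $\rho=C/(1+C)$. Then, for all $\ell\ge1$,
\begin{align}
\big\|\mathbf r^{[\ell]}-\bar\sigma\mathbf 1\big\|_\infty\le 2K\beta\,\rho^{(\ell-1)/2}.
\end{align}
\end{proposition}

\begin{IEEEproof}
Write $e_\ell$ for the left side, and let $E_\ell=\mathrm{tr}\,\mathbf R^{[\ell]}-K\bar\sigma$. By (\ref{eq:three}), $(a-b)^2\le4\beta D(a,b)$ on $[\alpha,\beta]^2$. Hence (\ref{eq:chain}) and the Cauchy--Schwarz inequality give
\begin{align}
e_\ell^2\le4K\beta\,(E_{\ell-1}-E_\ell).
\label{eq:drop}
\end{align}
The numbers $t_k=r_k^{[\ell]}/\bar\sigma$ have product $1$, so $E_\ell=\bar\sigma\sum_k(t_k-1-\ln t_k)$. From $1-1/t\le\ln t\le t-1$ we obtain
\begin{align}
0\le E_\ell\le\sum_{k=1}^K\frac{\big(r_k^{[\ell]}-\bar\sigma\big)^2}{r_k^{[\ell]}}\le\frac{Ke_\ell^2}{\alpha}\le C\,(E_{\ell-1}-E_\ell).
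\end{align}
Therefore $E_\ell\le\rho E_{\ell-1}$. Since $E_0\le K\beta$, (\ref{eq:drop}) yields $e_\ell^2\le4K\beta E_{\ell-1}\le4K^2\beta^2\rho^{\ell-1}$.
\end{IEEEproof}

The constants are not optimized, and the bound does not rank the three constructions.

\section{Conclusion}
For every continuous mapping $\Omega$ that satisfies the condition of Chen and Yang, the convergence of the IGMD diagonal follows from two facts. The intervals of one iteration form a chain, and the trace can pay for only finitely many long intervals. For the arithmetic-, geometric-, and harmonic-mean constructions, the same chain shows that the error decays at least geometrically.

\end{document}
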